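# A Short Proof of Danao's Theorem on the Parametric Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Danao showed that if the problem $w = Mz+q+\lambda p$, $w \ge 0$, $z \ge 0$, $w^Tz=0$, $\lambda \ge 0$, has isotone solutions for every nonzero $q \ge 0$ and every $p$, then $M$ is a $P$-matrix or a $P_1^*$-matrix. He also showed that a single such $q$ suffices when $M$ is an $E^*$-matrix. We derive both statements from an elementary sign condition, applied along one line. Apart from basic linear algebra, the proof uses no earlier result. The same condition yields short proofs of the known criteria for strong and almost uniform isotonicity for $P$- and $P_1^*$-matrices.

**Key Words.** Parametric linear complementarity problem, isotonicity, $P$-matrices, sign reversal.

## 1. Introduction

Let $M \in \mathbb{R}^{n\times n}$ and $r \in \mathbb{R}^n$. The linear complementarity problem LCP$(r,M)$ asks for a vector $z$ satisfying

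$$z \ge 0, \qquad w = Mz+r \ge 0, \qquad w^Tz = 0. \tag{1}$$

We write $S(r)$ for the set of these vectors $z$. Letting $r$ move along a ray $q+\lambda p$, where $q \ge 0$, $p \ne 0$, and $\lambda \ge 0$, gives the parametric problem PLCP$(q+\lambda p,M)$. This problem has *isotone solutions* iff every selection of solutions is nondecreasing in $\lambda$, i.e.,

$$0 \le \lambda < \mu,\quad z \in S(q+\lambda p),\quad z' \in S(q+\mu p) \quad\Longrightarrow\quad z \le z'. \tag{2}$$

The question of when this happens was raised by Maier (Ref. 1) in structural mechanics. For $P$-matrices, Cottle (Ref. 2) characterized isotonicity for every $p$, both for a fixed $q \ge 0$ and for all $q \ge 0$. Megiddo (Ref. 3) replaced Cottle's algorithmic proofs by direct ones and widened the class of matrices. Kaneko (Ref. 4) formulated isotonicity for problems with several solutions and treated $Z$-matrices.

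Danao (Ref. 5) observed that singular matrices appear once $q=0$ is left out. His main theorem says that isotonicity for every nonzero $q \ge 0$ and every $p$ forces $M \in P \cup P_1^*$. (The matrix classes are defined in Section 2.) He obtains it from a stronger statement, his Theorems 3.2 and 3.3: given isotonicity for *one* nonzero $q \ge 0$ and every $p$, an $E$-matrix must lie in $P$ and an $E'$-matrix must lie in $P_1^*$.

The proof in Ref. 5, the only one known to us, first shows that isotonicity passes to principal subproblems. For an $E$-matrix, it then shows that the complementary cones are nondegenerate and have disjoint interiors. It concludes by the existence theorem for $E$-matrices (Ref. 6) and the characterization of $P$-matrices by partitions into complementary cones (Ref. 7). The case of an $E'$-matrix also requires structure theorems from two other papers (Refs. 8 and 9).

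This note proves the stronger statement without any of these steps or results. Comparing two explicit solutions, we find that isotonicity for a given $q$ and every $p$ implies the following *sign condition* on vectors $u \in \mathbb{R}^n$:

$$u_i(Mu-q)_i \le 0 \ \text{ for all } i \quad\Longrightarrow\quad u \ge 0. \tag{3}$$

A minimal nonpositive principal minor supplies a line on which all but one of the products in (3) vanish. The theorem is then read off from the sign of the remaining product.

Some of the devices are familiar. For $q=0$, condition (3) amounts to the sign-nonreversal property that characterizes $P$-matrices (Refs. 10 and 11). Splitting a sign-reversed vector into positive and negative parts is the classical way to produce two solutions of one LCP (Ref. 12, Section 3.3), and Danao rescales solutions in his treatment of $q=0$ (Ref. 5, Theorem 1.1). Passing to a minimal nonpositive minor is also standard (see, e.g., Ref. 13, Section 4.1). What we add is the shift by $q$ in (3), which places the two solutions on a ray issuing from $q$, and the use of (3) along a line.

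The proof is complete in Section 3. Sections 4 and 5 are supplements, in which (3) is used to recover the criteria of Cottle and Danao without a pivoting algorithm.

## 2. Notation and Matrix Classes

Let $N=\{1,\ldots,n\}$. For $J,L \subseteq N$, the submatrix of $M$ with rows in $J$ and columns in $L$ is $M_{JL}$, and subvectors are written in the same way. The empty matrix has determinant 1. For a vector $u$, put $u_i^+=\max\{u_i,0\}$ and $u_i^-=\max\{-u_i,0\}$, so that $u=u^+-u^-$.

Two facts are immediate from (1). If $r \ge 0$, then $0 \in S(r)$. If $z \in S(r)$ and $t>0$, then $tz \in S(tr)$.

The matrix classes are those of Ref. 5:

- $M \in P$ iff every principal minor is positive.
- $M \in Q$ iff $S(r) \ne \emptyset$ for every $r$.
- $M \in P_1^*$ iff $\det M=0$, every proper principal minor is positive, and $M \notin Q$.
- $M \in E^*$ iff $S(r)=\{0\}$ for every nonzero $r \ge 0$. Such a matrix belongs to $E$ if $S(0)=\{0\}$, and to $E'$ otherwise.
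- $M \in Z$ iff $M_{ij} \le 0$ whenever $i \ne j$.

**Definition 2.1.** Let $q \ge 0$. The pair $(q,M)$ is *strongly isotone* iff (2) holds for every $p \ne 0$. The matrix $M$ is *almost uniformly isotone* iff $(q,M)$ is strongly isotone for every nonzero $q \ge 0$.

As in Ref. 5 (see the proofs of Lemma 3.2 and Theorem 3.1 there), isotonicity compares any two parameter values at which solutions exist. Neither existence nor uniqueness of solutions is assumed.

## 3. The Necessary Condition for Isotonicity

**Remark 3.1.** If $(q,M)$ is strongly isotone, then $S(q)=\{0\}$. Indeed, for $p>0$ we have $0 \in S(q+p)$, so (2) gives $z \le 0$ for every $z \in S(q)$. It follows that (2) also holds for $p=0$, and that every almost uniformly isotone matrix lies in $E^*$. (This observation is Danao's.)

**Lemma 3.1.** If $q \ge 0$ and $(q,M)$ is strongly isotone, then (3) holds.

**Proof.** Let $v=Mu-q$, and suppose that $u_iv_i \le 0$ for all $i$. Then $u_i^+v_i^+=u_i^-v_i^-=0$ for all $i$. Put

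$$r=v^+-Mu^+, \qquad\text{so that}\qquad q+r=v^--Mu^-.$$

Thus $u^+ \in S(r)$ and $u^- \in S(q+r)$. With $p=r-q$, we obtain

$$\tfrac12u^- \in S(q+\tfrac12p), \qquad u^+ \in S(q+p).$$

By (2), $\tfrac12u^- \le u^+$. These two nonnegative vectors have disjoint supports, so $u^-=0$. □

**Theorem 3.1.** (Ref. 5, Theorems 3.2 and 3.3.) Let $M \in E^*$, and let $(q,M)$ be strongly isotone for some $q \ge 0$. If $M \in E$, then $M \in P$. If $M \in E'$, then $M \in P_1^*$.

**Proof.** An $E'$-matrix is not a $P$-matrix, since a nonzero $z \in S(0)$ with support $J$ satisfies $M_{JJ}z_J=0$. It therefore suffices to assume $M \notin P$ and to show that $M \in P_1^*\setminus E$.

Choose an inclusion-minimal $J \subseteq N$ with $\det M_{JJ} \le 0$. Fix $k \in J$ and put $L=J\setminus\{k\}$ (possibly empty), so that $\det M_{LL}>0$. Define vectors $a$ and $x$, both zero outside $J$, by

$$a_L=M_{LL}^{-1}q_L,\quad a_k=0, \qquad\quad x_L=-M_{LL}^{-1}M_{Lk},\quad x_k=1.$$

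Then $(Ma-q)_L=(Mx)_L=0$. Put $c=(Ma-q)_k$ and $\sigma=(Mx)_k$. By Schur's determinant formula,

$$\sigma=M_{kk}-M_{kL}M_{LL}^{-1}M_{Lk}=\det M_{JJ}/\det M_{LL} \le 0.$$

For $u=a+tx$, the products $u_i(Mu-q)_i$ with $i \ne k$ all vanish. Lemma 3.1 thus gives, for every real $t$,

$$t(c+\sigma t) \le 0 \quad\Longrightarrow\quad a+tx \ge 0. \tag{4}$$

For $t<0$, the conclusion of (4) is false, because $(a+tx)_k=t$. Hence $c+\sigma t<0$ for all $t<0$. Since $\sigma \le 0$, this forces $\sigma=0$ and $c<0$. Now (4) gives $a+tx \ge 0$ for all $t>0$, and so $x \ge 0$.

We have found a nonzero $x \ge 0$ that vanishes outside $J$ and satisfies $(Mx)_J=0$. It lies in $S(r)$, where $r_J=0$ and $r_i=1+|(Mx)_i|$ for $i \notin J$. Since $M \in E^*$, we must have $r=0$, i.e., $J=N$. Thus $\det M=0$, and all proper principal minors are positive by the minimality of $J$.

Finally, $tx \in S(0)$ for all $t>0$, so $M \notin E$. By (2) with $p=-q$, $\lambda=1$, and $\mu=2$, any $z' \in S(-q)$ would satisfy $z' \ge tx$ for all $t>0$, which is impossible. Hence $M \notin Q$, and $M \in P_1^*\setminus E$. □

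**Corollary 3.1.** Let $M$ be any real square matrix. If the PLCP$(q+\lambda p,M)$ has isotone solutions for every nonzero $q \ge 0$ and every $p$, then $M \in P \cup P_1^*$.

**Proof.** By Remark 3.1, $M \in E^*$, so Theorem 3.1 applies. □

**Remark 3.2.** The inequality $c<0$ was derived from $M \notin P$ without using $M \in E^*$. When $q=0$, however, $a=0$ and $c=0$. The same argument therefore shows that strong isotonicity of $(0,M)$ forces $M \in P$, which is the necessity part of Theorem 1.1 of Ref. 5.

## 4. Strong Isotonicity

The sign condition is also sufficient.

**Lemma 4.1.** If $q \ge 0$ and (3) holds, then $(q,M)$ is strongly isotone.

**Proof.** Take $\lambda,\mu,z,z'$ as in the hypothesis of (2), and let $w=Mz+q+\lambda p$ and $w'=Mz'+q+\mu p$. Put

$$u=\frac{\lambda z'-\mu z}{\mu-\lambda}, \qquad\text{so that}\qquad Mu-q=\frac{\lambda w'-\mu w}{\mu-\lambda}.$$

By complementarity,

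$$u_i(Mu-q)_i=-\frac{\lambda\mu\,(z_i'w_i+z_iw_i')}{(\mu-\lambda)^2} \le 0 \quad\text{for all } i.$$

Hence $u \ge 0$, and $\mu z \le \lambda z' \le \mu z'$. □

For the next theorem we quote one fact from the theory of $P_1$-matrices of Cottle and Stone (Ref. 14; see also Ref. 12): if $M \in P_1^*$, then $y^TM=0$ for some $y>0$. The theorem is due to Cottle (Ref. 2) for $P$-matrices and to Danao (Ref. 5, Theorem 4.2) for $P_1^*$-matrices.

**Theorem 4.1.** Let $M \in P \cup P_1^*$ and $0 \ne q \ge 0$. The pair $(q,M)$ is strongly isotone iff $M_{JJ}^{-1}q_J \ge 0$ whenever $M_{JJ}$ is nonsingular.

**Proof.** ($\Rightarrow$) Apply Lemma 3.1 to the vector $u$ that equals $M_{JJ}^{-1}q_J$ on $J$ and zero elsewhere.

($\Leftarrow$) For nonempty $L \subseteq N$, put $b^L=\operatorname{adj}(M_{LL})\,q_L$, where adj denotes the adjugate. If $M_{LL}$ is nonsingular, then $\det M_{LL}>0$, and $b^L \ge 0$ by hypothesis. Otherwise $L=N$, $M \in P_1^*$, and $M$ has rank $n-1$. The rows of $\operatorname{adj}M$ are then multiples of $y^T>0$. Its diagonal entries are positive, so $\operatorname{adj}M>0$ and $b^L>0$.

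By Lemma 4.1, it suffices to verify (3). Suppose that $u$ satisfies the inequalities in (3) and that $u_j<0$. Let $J$ be the support of $u$, and put $d_i=-(Mu-q)_i/u_i \ge 0$ for $i \in J$. Then $(M_{JJ}+\operatorname{diag}(d))u_J=q_J$. Apply Cramer's identity, which does not require nonsingularity, and expand both determinants in the $d_i$. This gives

$$u_j\sum_{L \subseteq J}\delta_L\det M_{LL}=\sum_{L:\ j \in L \subseteq J}\delta_L\,b^L_j, \qquad \delta_L=\prod_{i \in J\setminus L}d_i .$$

Every term on the left is nonpositive, and every term on the right is nonnegative. Moreover, $\delta_J=1$, and either $\det M_{JJ}>0$ or $b^J_j>0$. This is a contradiction. □

## 5. Almost Uniform Isotonicity

The following statement combines Corollary 3.1 with the criteria of Cottle (Ref. 2) and Danao (Ref. 5, Theorem 5.1).

**Theorem 5.1.** A real square matrix $M$ is almost uniformly isotone iff $M \in Z \cap (P \cup P_1^*)$.

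**Proof.** ($\Rightarrow$) Corollary 3.1 gives $M \in P \cup P_1^*$. Assume that an off-diagonal entry $M_{ij}$ is positive, and let $e_i,e_j$ be the corresponding unit vectors. Take $u=e_j-\varepsilon e_i$, with $\varepsilon>0$ so small that $(Mu)_i \ge 0$. Take $q=te_j$, with $t>\max\{0,(Mu)_j\}$. Then $u$ satisfies the inequalities in (3) although $u_i<0$, contrary to Lemma 3.1.

($\Leftarrow$) Each nonsingular principal submatrix of $M$ lies in $P \cap Z$, and matrices in this class have nonnegative inverses (Ref. 10). The criterion of Theorem 4.1 therefore holds for every nonzero $q \ge 0$. □
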